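\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\title{\textbf{Greedy Subdomain Descent for Rough $q$-Laplace Energies with Nonnegative Loads: The Exact Range of Exponential Convergence}}
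\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies greedy descent for energies of $q$-Laplace type on a bounded domain of $\RR^n$, $n\ge2$. The dictionary consists of the functions supported in one of finitely many overlapping subdomains, none of them dense. For $q>2$, the general theory of norming dictionaries gives algebraic rates. We prove that convergence is exponential for all measurable, uniformly elliptic coefficients and all nonnegative loads if and only if $q=2$ or $n<q\le4$. In this range every step contracts the energy error by a factor independent of the load, the boundary values and the starting point. The same bound holds for linear finite elements on shape-regular meshes, independently of the mesh size. For all other exponents, except $q=n\in\{3,4\}$, we construct problems whose error exceeds a fixed negative power of the iteration number infinitely often. In the two borderline cases exponential convergence can fail, but convergence is faster than every power when the gradient of the minimizer lies in $L^r$ for some $r>n$. The upper bounds rest on a Sobolev inequality weighted by the gradient of an arbitrary supersolution. The obstruction for $q>4$ comes from snowflake curves that almost fill the plane.
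\end{abstract}

\section{Introduction}

A dictionary-restricted descent method minimizes a convex energy by adding, at each step, the best correction available in a prescribed cone. Berasategui, Bern\'a and Falc\'o \cite{BBF} analyzed this method for dictionaries that norm the dual space. They obtained an exponential rate when the orders of smoothness and ellipticity of the energy match, and an algebraic rate otherwise. Their examples include the $q$-Laplace energy and dictionaries that are finite unions of subspaces. Taken together, these two examples give a greedy version of the Schwarz method, in which each step solves the equation on one of several overlapping subdomains.

For $q>2$ the two orders do not match, and \cite{BBF} bounds the energy error after $m$ steps by $O(m^{-1/(q-2)})$. Yet computations with Schwarz methods usually show exponential decay \cite{LP}. The difficulty is that the equation degenerates where the gradient of the solution is small, and this set is not known in advance. Some hypothesis on the data is needed, since a load that changes sign can produce subexponential convergence (Remark~\ref{rem:sign}). We determine when the sign of the load is enough. For the equation
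\[
-\dv\big((A(x)\nabla u\cdot\nabla u)^{\frac{q-2}{2}}A(x)\nabla u\big)=f\ge0\qquad\text{in }\Omega\subset\RR^n,\quad n\ge2,
\]
with $A$ measurable and uniformly elliptic, it is enough exactly when
\begin{equation}\label{range}
q=2\qquad\text{or}\qquad n<q\le4 .
\end{equation}

\subsection{Literature Review}

Descent over norming dictionaries was studied by Temlyakov \cite{Tem} and in \cite{BBF}. For unions of subspaces there is a parallel theory of subspace correction. Tai and Xu \cite{TX} proved algebraic rates for Schwarz methods applied to the $q$-Laplacian, and Park \cite{Park} improved the rate of the additive method to $O(m^{-q/(q-2)})$ for $q>2$.

The closest earlier result is due to Lee and Park \cite{LP}. They prove asymptotic exponential convergence of a two-level additive method for finite elements in the plane, provided that the gradient of the discrete minimizer vanishes on no element. Their rate involves the constant in a Poincar\'e inequality for the quasi-norm of Barrett and Liu \cite{BL}, and this constant depends on the discrete minimizer. We follow their reduction of convergence to such an inequality.

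Poincar\'e inequalities with the weight $|\nabla u|^{q-2}$ were proved by Damascelli and Sciunzi \cite{DS} for the $q$-Laplacian with a positive, locally Lipschitz source. Their proof differentiates the equation, and their constant depends on $u$. Differentiation is not available for measurable coefficients or measure loads. We build a test function from a Hodge decomposition, a device of Iwaniec and Sbordone \cite{IS}.

Our lower bounds use the monotonicity of Schwarz iterations, an approach that goes back to Schwarz and was developed by Lions \cite{Lions}. The example for $q>4$ is modeled on Whitney's function that is not constant on an arc of critical points \cite{Whitney}. The planar map behind it is a truncated version of known embeddings of Grushin planes \cite{Meyerson,RV}; we include a direct construction.

\subsection{Improvements over Previous Results}

\paragraph{(1) An exponential rate that does not depend on the solution.}
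Let $\Omega$ have diameter $d$ and be covered by $N$ subdomains with overlap $\delta$. If \eqref{range} holds and $f\ge0$, every greedy step multiplies the energy error by at most
\[
1-c\,\frac{\delta^2}{N^2d^2},
\]
where $c$ depends only on $n$, $q$ and the ellipticity constant (Theorem~\ref{th:exp}). The load may be a measure, and the gradient of the minimizer may vanish on open sets. The additive and cyclic Schwarz methods obey similar bounds.

\paragraph{(2) Independence of the mesh.}
Under the same hypotheses, the bound holds for continuous piecewise affine finite elements, with $c$ depending also on shape regularity. No quasi-uniformity or discrete maximum principle is required.

\paragraph{(3) The range is exact.}
Suppose that \eqref{range} fails. On every domain, and for every cover with no dense subdomain, we construct one problem with $f\ge0$ and zero boundary values for which no order of subdomain solves, started at zero, converges exponentially (Theorem~\ref{th:slow}). Unless $q=n\in\{3,4\}$, the problem can be chosen so that the error is at least $m^{-\gamma}$ for some $\gamma$ and infinitely many $m$. For $q=n\in\{3,4\}$ and $f\ge0$, the greedy error decays faster than every power if the gradient of the minimizer belongs to some $L^r$ with $r>n$ (Theorem~\ref{th:border}).

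\paragraph{(4) A weighted inequality for all supersolutions.}
For $q>n$, every supersolution $u\in W^{1,q}(\Omega)$ satisfies
\[
\|\eta\nabla u\|_{q}\le C\,d^{1-n/q}\,\big\||\nabla u|\,\nabla\eta\big\|_{q/2}
\]
for all Lipschitz $\eta\ge0$ vanishing outside $\Omega$, with $C$ independent of $u$ (Proposition~\ref{prop:sob}). For $n<q\le4$ this yields a Poincar\'e inequality with weight $|\nabla u|^{q-2}$ and a constant independent of $u$.

\medskip
Our upper bounds depend on $N$ and $d/\delta$, as one-level bounds do for linear problems; we do not prove scalability with a coarse space. Also, the slow example for $q>4$ uses a discontinuous coefficient. We do not decide whether all nonnegative loads give exponential convergence when $A=I$ and $q>\max\{n,4\}$.

\section{Approximating Solutions of $q$-Laplace Problems over Unions of Subspaces}

\paragraph{Setting}
Let $n\ge2$ and $1<q<\infty$. Let $\Omega\subset\RR^n$ be a bounded connected open set of diameter $d$, with open subsets $\Omega_1,\dots,\Omega_N$. We treat two settings.
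\begin{itemize}
\item In the \emph{continuous setting}, $\X=W_0^{1,q}(\Omega)$, $\X_k=W^{1,q}_0(\Omega_k)$, and the boundary datum is any $u_D\in W^{1,q}(\Omega)$.
\item In the \emph{discrete setting}, $\Omega$ is a Lipschitz polyhedron with a conforming simplicial mesh. The space $\X$ consists of the continuous piecewise affine functions vanishing on $\partial\Omega$, and $\X_k$ of those that also vanish at all nodes outside $\Omega_k$. The datum $u_D$ is continuous and piecewise affine, and $I_h$ denotes nodal interpolation.
\end{itemize}
Functions with zero boundary values are extended by zero. We consider the following properties.
\begin{itemize}
\item[(E)] \emph{Ellipticity:} $A$ is a measurable field of symmetric matrices with $\Lambda^{-1}I\le A\le\Lambda I$.
\item[(O)] \emph{Overlap:} There are $0<\delta\le d$ and Lipschitz functions $\theta_k\ge0$ on $\overline\Omega$ with $\sum_k\theta_k=1$, $|\nabla\theta_k|\le1/\delta$, and $\theta_k=0$ on $\Omega\setminus\Omega_k$.
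\item[(P)] \emph{Positivity:} The load $f\in\X^*$ satisfies $\ip f\varphi\ge0$ whenever $0\le\varphi\in\X$.
\end{itemize}
Properties (E) and (O) are assumed throughout. Unless we say otherwise, the constants $c$, $C$ and those implicit in $\asymp$ depend only on $n$, $q$, $\Lambda$ and, in the discrete setting, on the largest ratio of diameter to inradius of an element.

Put $\cF(x,\xi)=\frac1q(A(x)\xi\cdot\xi)^{q/2}$ and $\cA=\nabla_\xi\cF$. The energy
\[
\cE(u)=\int_\Omega\cF(x,\nabla u)\,dx-\ip f{u-u_D},\qquad u\in u_D+\X,
\]
is strictly convex and coercive. We denote its minimizer by $u^*$ and write
\[
g=|\nabla u^*|,\qquad [e]^2=\int_\Omega g^{q-2}|\nabla e|^2\quad(q\ge2,\ e\in\X).
\]
The dictionary is $\cD=\X_1\cup\dots\cup\X_N$. A \emph{greedy sequence} starts at any $u_0\in u_D+\X$ and satisfies
\[
u_{m+1}=u_m+z_m,\qquad z_m\in\arg\min_{z\in\cD}\cE(u_m+z).
\]
Its error is $\lambda_m=\cE(u_m)-\cE(u^*)$. Let $Q_ku$ be the minimizer of $\cE$ over $u+\X_k$. A greedy step applies the best of the maps $Q_k$. An \emph{additive step} replaces $u$ by $\frac1N\sum_kQ_ku$, and a \emph{cyclic step} replaces it by $Q_N\cdots Q_1u$.

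\begin{lemma}[{\cite{BL}, \cite[Section 3.1]{LP}}]\label{lem:quasi}
For $\xi,\zeta\in\RR^n$, each of the quantities
\begin{gather*}
\cF(x,\xi+\zeta)-\cF(x,\xi)-\cA(x,\xi)\cdot\zeta,\\
(\cA(x,\xi+\zeta)-\cA(x,\xi))\cdot\zeta,\qquad|\cA(x,\xi+\zeta)-\cA(x,\xi)|\,|\zeta|
\end{gather*}
is comparable to $(|\xi|+|\zeta|)^{q-2}|\zeta|^2$. Hence
\begin{equation}\label{bregman}
\cE(u+z)-\cE(u)-\ip{\cE'(u)}z\asymp\int_\Omega(|\nabla u|+|\nabla z|)^{q-2}|\nabla z|^2,\qquad z\in\X,
\end{equation}
and, if $q\ge2$,
\begin{equation}\label{error}
\cE(u^*-e)-\cE(u^*)\asymp[e]^2+\|\nabla e\|_q^q,\qquad e\in\X.
\end{equation}
\end{lemma}
\begin{proof}
The cited works treat $A=I$. In general, apply that case to $A^{1/2}\xi$ and $A^{1/2}\zeta$.
\end{proof}

\begin{lemma}\label{lem:split}
Every $e\in\X$ is a sum of elements $e_k\in\X_k$ with $\|\nabla e_k\|_q\le C(d/\delta)\|\nabla e\|_q$ and, if $q\ge2$,
\[
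[e_k]^2\le C[e]^2+C\delta^{-2}\int_\Omega g^{q-2}e^2 .
\]
\end{lemma}
\begin{proof}
In the continuous setting take $e_k=\theta_ke$, and use the product rule and $\|e\|_q\le d\|\nabla e\|_q$. In the discrete setting take $e_k=I_h(\theta_ke)$. On an element $T$ we have $|\nabla e_k|\le C(|\nabla e|+\delta^{-1}\sup_T|e|)$. The same bounds follow, because $g$ is constant on $T$ and the supremum of an affine function on a simplex is comparable to its $L^2$ and $L^q$ means.
\end{proof}

\begin{remark}
The set $\cD$ is a weakly closed balanced cone, and Lemma~\ref{lem:split} shows that its unit vectors norm $\X^*$ with constant $CNd/\delta$. So $\cD$ is a norming radial dictionary in the sense of \cite{BBF}, for every $q$.
\end{remark}

\section{Bounds and Convergence Rates for Nonnegative Loads}

We first bound the gain of one step in terms of a splitting of the error.

\begin{proposition}[One-step bound]\label{prop:step}
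Let $q\ge2$, $u\in u_D+\X$ and $\lambda=\cE(u)-\cE(u^*)$. Suppose that $u^*-u=\sum_ke_k$, where $e_k\in\X_k$ and, for some $\kappa\ge1$,
\[
[e_k]^2\le\kappa^2\lambda,\qquad\|\nabla e_k\|_q^q\le\kappa^q\lambda .
\]
Then a greedy or additive step from $u$ lowers the energy by at least $c\lambda/(N^2\kappa^2)$, and a cyclic step by at least $c\lambda/(N^3\kappa^2)$.
\end{proposition}
\begin{proof}
If $\cE(v)\le\cE(u)$, then $\|\nabla(v-u^*)\|_q^q\le C\lambda$ by \eqref{error}. H\"older's inequality gives
\begin{equation}\label{shift}
\int_\Omega|\nabla v|^{q-2}|\nabla e_k|^2\le C[e_k]^2+C\|\nabla(v-u^*)\|_q^{q-2}\|\nabla e_k\|_q^2\le C\kappa^2\lambda .
\end{equation}
By convexity, $\sum_k\ip{\cE'(u)}{e_k}\le-\lambda$. For $0<t\le1/\kappa$, \eqref{bregman} and \eqref{shift} therefore yield
\[
\sum_k\big(\cE(u)-\cE(Q_ku)\big)\ge\sum_k\big(\cE(u)-\cE(u+te_k)\big)\ge t\lambda-CNt^2\kappa^2\lambda .
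\]
Take $t$ to be a small multiple of $1/(N\kappa^2)$. A greedy step gains at least $1/N$ of the left-hand side, and by convexity so does an additive step.

For a cyclic step put $v_0=u$, $v_j=Q_jv_{j-1}$ and $\Delta_j=\cE(v_{j-1})-\cE(v_j)$. Since $\cE'(v_j)$ vanishes on $\X_j$, \eqref{bregman} gives
\[
\Delta_j\asymp\int_\Omega(|\nabla v_j|+|\nabla v_{j-1}|)^{q-2}|\nabla(v_j-v_{j-1})|^2 .
\]
By Lemma~\ref{lem:quasi}, the Cauchy--Schwarz inequality and \eqref{shift},
\[
\lambda\le\sum_k\sum_{j\le k}\ip{\cE'(v_j)-\cE'(v_{j-1})}{e_k}\le CN\kappa\lambda^{1/2}\sum_j\Delta_j^{1/2}.
\]
Thus $\lambda\le CN^3\kappa^2\sum_j\Delta_j$.
\end{proof}

It remains to control $\int g^{q-2}e^2$ by $[e]^2$. We use only the following properties of the flux $\sigma=\cA(x,\nabla u^*)$, the last of which is (P):
\begin{equation}\label{flux}
\sigma\cdot\nabla u^*\ge c\,g^q,\qquad|\sigma|\le Cg^{q-1},\qquad\int_\Omega\sigma\cdot\nabla\varphi\ge0\quad(0\le\varphi\in\X).
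\end{equation}
Every supersolution in $W^{1,q}(\Omega)$ is the minimizer for some $u_D$ and some $f$ satisfying (P), so the next result applies to all of them.

\begin{proposition}[Weighted Sobolev inequality]\label{prop:sob}
In the continuous setting, assume {\rm(P)} and $q>n$. If $\eta\ge0$ is Lipschitz on $\RR^n$ and vanishes outside $\Omega$, then
\begin{equation}\label{sob}
\|\eta g\|_q\le C\,d^{1-n/q}\,\|g\nabla\eta\|_{q/2}.
\end{equation}
\end{proposition}
\begin{proof}
By scaling, assume $d=1$. Put $V=\eta\nabla u^*$, extended by zero, and $B=\|g\nabla\eta\|_{q/2}$. For $\varphi\in C_c^\infty(\RR^n)$, the product $\eta\varphi$ belongs to $W_0^{1,q}(\Omega)$, so
$\int_\Omega\big(\partial_iu^*\partial_j(\eta\varphi)-\partial_ju^*\partial_i(\eta\varphi)\big)=0$. Hence, as distributions on $\RR^n$,
\[
\omega_{ij}:=\partial_jV_i-\partial_iV_j=\partial_j\eta\,\partial_iu^*-\partial_i\eta\,\partial_ju^*,\qquad|\omega_{ij}|\le g|\nabla\eta| .
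\]
Let $\Gamma$ be the fundamental solution of the Laplacian, and set
\[
\psi_0=\sum_j\partial_j\Gamma*V_j,\qquad W_i=\sum_j\partial_j\Gamma*\omega_{ij}.
\]
Then $V=\nabla\psi_0+W$. Since $q>n$, the kernel $|x|^{1-n}$ belongs to $L^{q/(q-1)}$ of the unit ball. Convolution with a function in this space maps $L^q$ into the bounded continuous functions, and $L^{q/2}$ into $L^q$. Therefore $\psi=\sup_\Omega\psi_0-\psi_0$ satisfies
\begin{equation}\label{hodge}
\nabla\psi=W-V,\qquad0\le\psi\le C\|V\|_q\ \text{ in }\overline\Omega,\qquad\|W\|_{L^q(\Omega)}\le CB .
\end{equation}
The function $\varphi=\eta^{q-1}\psi$ is nonnegative and belongs to $\X$. Inserting it in \eqref{flux}, we obtain
\begin{align}
c\|V\|_q^q\le\int_\Omega\eta^{q-1}\sigma\cdot V
&\le\int_\Omega\eta^{q-1}\sigma\cdot W+C\sup_\Omega\psi\int_\Omega g^{q-1}|\nabla\eta^{q-1}|\notag\\
&\le C\|V\|_q^{q-1}\|W\|_{L^q(\Omega)}+C\|V\|_q^{q-2}B\,\sup_\Omega\psi .\label{test}
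\end{align}
The last step uses $g^{q-1}|\nabla\eta^{q-1}|=(q-1)|V|^{q-2}g|\nabla\eta|$ and H\"older's inequality. By \eqref{hodge}, the right-hand side is at most $C\|V\|_q^{q-1}B$.
\end{proof}

\begin{proposition}[Weighted Poincar\'e inequality]\label{prop:poin}
In either setting, assume {\rm(P)} and $n<q\le4$. Then
\[
\int_\Omega g^{q-2}e^2\le Cd^2\,[e]^2\qquad\text{for all }e\in\X .
\]
\end{proposition}
\begin{proof}
Again assume $d=1$. In the continuous setting both sides are continuous on $\X$, so we may take $e\in C_c^\infty(\Omega)$. Put $\eta=|e|^{2/(q-2)}$, which is Lipschitz because $2<q\le4$, and define $V$ and $B$ as before. Then
\[
|V|^{q-2}=g^{q-2}e^2,\qquad g|\nabla\eta|=\tfrac2{q-2}\,|V|^{\frac{4-q}2}\,g^{\frac{q-2}2}|\nabla e| .
\]
Since $q\le4$ and $\frac2q=\frac{4-q}{2q}+\frac12$, H\"older's inequality gives
\begin{equation}\label{holder}
\int_\Omega g^{q-2}e^2\le C\|V\|_q^{q-2},\qquad B\le C\|V\|_q^{\frac{4-q}2}[e].
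\end{equation}
So it suffices to know that $\|V\|_q\le CB$. In the continuous setting this is \eqref{sob}.

In the discrete setting \eqref{hodge} still holds, as its proof did not use the equation. We put $\zeta=\eta^{q-1}$ and test \eqref{flux} with $\varphi=I_h(\zeta\psi)\ge0$. At a point $x$ of an element $T$,
\[
\nabla\varphi(x)=\zeta(x)\nabla I_h\psi(x)+E(x),\qquad E(x)=\nabla I_h\big((\zeta-\zeta(x))\psi\big)\big|_T .
\]
By shape regularity, $|E|\le C\sup_\Omega\psi\,\sup_T|\nabla\zeta|$ on $T$. There $|\nabla\zeta|$ is a constant multiple of $|e|^{q/(q-2)}$ and $e$ is affine, so the supremum of $|\nabla\zeta|$ is comparable to its mean. Since $g$ is constant on $T$, it follows that
\begin{equation}\label{commute}
\int_\Omega|\sigma||E|\le C\sup_\Omega\psi\int_\Omega g^{q-1}|\nabla\zeta| .
\end{equation}
Next put $W_h=V+\nabla I_h\psi$, and let $V_T$ be the mean of $V$ on $T$. As $q>n$, Morrey's inequality gives $\|\nabla I_hw\|_{L^q(T)}\le C\|\nabla w\|_{L^q(T)}$. We apply this to $w=\psi+V_T\cdot x$ and then use the Sobolev--Poincar\'e inequality for $\eta$ on $T$:
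\begin{align*}
\|W_h\|_{L^q(T)}&\le C\|W\|_{L^q(T)}+C\|V-V_T\|_{L^q(T)}\\
&\le C\|W\|_{L^q(T)}+C(\operatorname{diam}T)^{1-n/q}\|g\nabla\eta\|_{L^{q/2}(T)} .
\end{align*}
Summing $q$-th powers and using $\|\cdot\|_{\ell^q}\le\|\cdot\|_{\ell^{q/2}}$, we get $\|W_h\|_{L^q(\Omega)}\le CB$. By \eqref{commute}, the estimate \eqref{test} holds with $W_h$ in place of $W$. Hence $\|V\|_q\le CB$.
\end{proof}

\begin{theorem}\label{th:exp}
In either setting, assume {\rm(P)}, and let $q=2$ or $n<q\le4$. Then every greedy sequence satisfies
\[
\lambda_{m+1}\le\Big(1-c\,\frac{\delta^2}{N^2d^2}\Big)\lambda_m\qquad\text{for all }m\ge0 .
\]
The constant $c>0$ depends only on $n$, $q$, $\Lambda$ and, in the discrete setting, on shape regularity. The same bound holds for additive steps, and it holds for cyclic steps with $N^3$ in place of $N^2$.
\end{theorem}
\begin{proof}
Split $e=u^*-u_m$ by Lemma~\ref{lem:split}. Use Proposition~\ref{prop:poin} if $q>2$, and the usual Poincar\'e inequality if $q=2$. By \eqref{error}, Proposition~\ref{prop:step} applies with $\kappa=Cd/\delta$.
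\end{proof}

\begin{remark}
By \eqref{error}, $\|\nabla(u_m-u^*)\|_q\le C\lambda_m^{1/q}$, so the iterates also converge exponentially in norm. Replacing $u$ by $-u$ covers nonpositive loads.
\end{remark}

At $q=n$ the argument loses an arbitrarily small power.

\begin{theorem}\label{th:border}
In the continuous setting, assume {\rm(P)} and $q=n\in\{3,4\}$. If $\nabla u^*\in L^r(\Omega)$ for some $r>n$, then every greedy sequence satisfies $\lambda_m=O(m^{-k})$ for every $k$.
\end{theorem}
\begin{proof}
In this proof constants may depend on the problem, on $u_0$ and on the exponents chosen. Let $e\in C_c^\infty(\Omega)$ range over a fixed ball of $\X$, and use the notation of Proposition~\ref{prop:poin}. Fix $r_1\in(n,r)$. Since $\X$ embeds in every $L^s$ with $s<\infty$, we have $\|V\|_{r_1}\le C$.

As $n/2>1$, the Hardy--Littlewood--Sobolev inequality gives $\|W\|_n\le CB$. For $n<s<r_1$, H\"older's inequality and interpolation give
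\[
\sup_\Omega\psi\le C\|V\|_s\le C\|V\|_n^{1-\vartheta},
\]
where $\vartheta\to0$ as $s\to n$. Then \eqref{test} yields $\|V\|_n^{1+\vartheta}\le CB$, and \eqref{holder} yields $\|V\|_n^{n-2+2\vartheta}\le C[e]^2$. Consequently,
\[
\int_\Omega g^{n-2}e^2\le C[e]^{2(1-\varepsilon)},\qquad\varepsilon=\frac{2\vartheta}{n-2+2\vartheta}.
\]
By density this holds for the bounded sequence $e=u^*-u_m$. Proposition~\ref{prop:step}, with $\kappa^2=C\lambda_m^{-\varepsilon}$, gives $\lambda_{m+1}\le\lambda_m-c\lambda_m^{1+\varepsilon}$. Hence $\lambda_m=O(m^{-1/\varepsilon})$ by \cite[Lemma 3.7]{BBF}, and $\varepsilon$ is arbitrarily small.
\end{proof}

\section{Examples: Functionals with Slow Convergence}

In this section we work in the continuous setting with $u_D=0$, and we assume that no $\Omega_k$ is dense in $\Omega$. A \emph{Schwarz sequence} is a sequence $u_{m+1}=Q_{k_m}u_m$ with arbitrary indices $k_m$. Greedy sequences are special cases, and we keep the notation $\lambda_m$.

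A \emph{subsolution} is a function $v$ with $\int\cA(x,\nabla v)\cdot\nabla\varphi\le0$ for all test functions $\varphi\ge0$. This is a local property. Supersolutions and solutions are defined accordingly. We use the following facts from \cite[Chapters 3 and 6]{HKM}. Solutions are continuous and obey the comparison principle. The maximum of two subsolutions is a subsolution. A nonnegative solution in a ball $2B$ satisfies Harnack's inequality $\sup_Bv\le C\inf_Bv$, and a nonnegative subsolution satisfies $\sup_Bv\le C|B|^{-1/q}\|v\|_{L^q(2B)}$.

Let $G\subset\Omega$ be open, and let $S\subset G$ be compact with nonempty interior. The \emph{potential of $S$ in $G$} is the minimizer $M$ of $\int\cF(x,\nabla M)$ among the functions in $W_0^{1,q}(G)$ with $M\ge1$ a.e.\ on $S$. It takes values in $[0,1]$, is a supersolution in $G$, and is a solution in $G\setminus S$. If $G\setminus S$ is connected, then $0<M<1$ there. Moreover, $M$ is a subsolution in $\Omega\setminus S$. Indeed, for $t>0$ and $0\le\varphi\in C_c^\infty(\Omega\setminus S)$, the function $(M-t\varphi)_+$ is admissible and has no more energy than $M-t\varphi$.

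Choose distinct points in the sets $\Omega\setminus\overline{\Omega_k}$, a smooth simple arc in $\Omega$ through them, and a thin tubular neighborhood of the arc. Write $D$ for the unit ball of $\RR^{n-1}$. We obtain a diffeomorphism $\Phi$ from a neighborhood of $[-4,4]\times\overline D$ onto an open subset of $\Omega$, and numbers $s_k\in(-1,1)$, such that $\Phi(\{s_k\}\times\overline D)$ misses $\overline{\Omega_k}$. Put
\[
P=\Phi([-3,3]\times\overline D).
\]
All our coefficients equal $I$ outside $P$. The potential $U$ of $P$ in $\Omega$ is then the same for all of them, and $U<1$ on the connected set $\Omega\setminus P$.

A \emph{core} is a set $O=\Phi((-1,1)\times D')$, where $D'\subset D$ is a ball. In each core we fix balls $B_1,\dots,B_N$ with $2B_k\subset O$ and $B_k\cap\Omega_k=\emptyset$.

\subsection{Monotonicity and barriers}

Call $u\in\X$ a \emph{lower function} if $\cE(u)\le\cE(w)$ for all $w\in\X$ with $w\le u$. Under (P), zero is a lower function. For $t>0$, let $\psi_{k,t}$ minimize $\cE(u^*-\psi)$ among the $\psi\in\X$ with $\psi\ge t$ on $B_k$.

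\begin{lemma}\label{lem:barrier}
Let a Schwarz sequence start at a lower function. If $u^*-u_m\ge t$ on $B_{k_m}$, then $u^*-u_{m+1}\ge\psi_{k_m,t}$ in $\Omega$. Moreover, for all $k$ and $t$, the function $z=t-\psi_{k,t}$ satisfies $0\le z\le t$, vanishes on $B_k$, and
\begin{equation}\label{subz}
\int_\Omega\big(\cA(x,\nabla u^*+\nabla z)-\cA(x,\nabla u^*)\big)\cdot\nabla\varphi\le0\qquad(0\le\varphi\in\X).
\end{equation}
\end{lemma}
\begin{proof}
Write $\vee$ and $\wedge$ for the pointwise maximum and minimum, so that
\[
\cE(u\vee w)+\cE(u\wedge w)=\cE(u)+\cE(w).
\]
If $u$ is a lower function, then $\cE(u\vee w)\le\cE(w)$. By strict convexity, $u\le w$ whenever $w$ minimizes $\cE$ over a convex set that contains $u\vee w$. In particular, $u\le Q_ku$.

Now let $w\le Q_ku$. Then $0\le u\vee w-u\le Q_ku-u$, so $u\vee w\in u+\X_k$ and $\cE(w)\ge\cE(u\vee w)\ge\cE(Q_ku)$. Thus $Q_ku$ is a lower function, and so is every $u_m$. Since $u_{m+1}=u_m$ on $B_{k_m}$, the comparison above applies to $u_{m+1}$ and $w=u^*-\psi_{k_m,t}$. This proves the first assertion.

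By Lemma~\ref{lem:quasi}, $\cE(u^*-\psi)-\cE(u^*)$ is the integral of a nonnegative function of $(x,\nabla\psi)$ that vanishes where $\nabla\psi=0$. Truncation therefore gives $0\le\psi_{k,t}\le t$. Finally, adding a nonnegative function to $\psi_{k,t}$ preserves the constraint, which gives \eqref{subz}.
\end{proof}

\begin{proposition}\label{prop:small}
Let $1<q<2$, $A=I$ and $f=-\dv(|\nabla U|^{q-2}\nabla U)$. Then {\rm(P)} holds, and every Schwarz sequence starting at zero satisfies $\lambda_m\ge c(m+1)^{-2q/(2-q)}$, where $c>0$ depends on the problem.
\end{proposition}
\begin{proof}
Here $u^*=U$, which is a supersolution. Fix a core $O$ and let $t\le1/2$. The function $tU$ competes with $\psi_{k,t}$, and
\[
\cE((1-t)U)-\cE(U)=\Big(\frac{(1-t)^q-1}q+t\Big)\|\nabla U\|_q^q\le Ct^2 .
\]
Since $\nabla U=0$ on $O$, the function $z=t-\psi_{k,t}$ satisfies $\int_O|\nabla z|^q\le Ct^2$. It vanishes on $B_k$, so $\|z\|_{L^q(O)}\le Ct^{2/q}$. By \eqref{subz} it is a subsolution in $O$, whence $z\le Ct^{2/q}$ on every $B_i$.

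Lemma~\ref{lem:barrier} now gives $u^*-u_m\ge t_m$ on all the $B_i$, where $t_0$ is small and $t_{m+1}=t_m-Ct_m^{2/q}$. This recursion gives $t_m\ge c(m+1)^{-q/(2-q)}$. The sequence $(u_m)$ is bounded, so \eqref{bregman} and H\"older's inequality give $\lambda_m\ge c\|\nabla(u^*-u_m)\|_q^2\ge ct_m^2$.
\end{proof}

For $q>2$, convergence is slow when a core can be cut off at small cost in the seminorm $[\,\cdot\,]$.

\begin{lemma}\label{lem:slow}
Let $q>2$, $a>0$ and $0<\varepsilon,\tau\le1$. Suppose that $C_0^{-1}a\le g\le C_0a$ on a core $O$, and that $\phi\in\X$ equals $1$ on $O$ and satisfies
\[
[\phi]^2\le\varepsilon a^{q-2},\qquad\tau^{q-2}\|\nabla\phi\|_q^q\le\varepsilon .
\]
If a Schwarz sequence starts at a lower function with $u^*-u_0\ge a\tau$ on $O$, then
\[
\lambda_m\ge c\,(a\tau)^q\,(1-C\sqrt\varepsilon)_+^{qm}\qquad(m\ge1).
\]
Here $c$ and $C$ depend only on $n,q,\Lambda,d,C_0$, the core and its balls.
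\end{lemma}
\begin{proof}
Let $0<t\le a\tau$ and $z=t-\psi_{k,t}$. Comparing $\psi_{k,t}$ with $t\phi$ and using \eqref{error}, we get
\[
a^{q-2}\int_O|\nabla z|^2\le C\big(t^2[\phi]^2+t^q\|\nabla\phi\|_q^q\big)\le C\varepsilon t^2a^{q-2}.
\]
Since $z=0$ on $B_k$, it follows that $\|z\|_{L^2(O)}\le C\sqrt\varepsilon\,t$.

We pass to a pointwise bound by De Giorgi's iteration. For $h\ge0$ put $y_h=(z/a-h)_+\le1$. Test \eqref{subz} with $\zeta^qy_h$, where $0\le\zeta\le1$ is a cutoff supported in $2B_i$. Lemma~\ref{lem:quasi} and Young's inequality give
\[
\int\zeta^q\big(|\nabla y_h|^2+|\nabla y_h|^q\big)\le C\int\big(y_h^2|\nabla\zeta|^2+y_h^q|\nabla\zeta|^q\big)\le C\int y_h^2\big(|\nabla\zeta|^2+|\nabla\zeta|^q\big).
\]
Fix $h>0$, set $h_j=(1-2^{-j})h$, and let $I_j$ be the integral of $y_{h_j}^2$ over $(1+2^{-j})B_i$. Apply the inequality $\|w\|_2^2\le C|\{w\ne0\}|^{2/n}\|\nabla w\|_2^2$ to a cutoff of $y_{h_{j+1}}$. The last display and Chebyshev's inequality then give
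\[
I_{j+1}\le C^{j+1}h^{-4/n}I_j^{1+2/n}.
\]
Hence $I_j\to0$ if $h^2$ is at least a large multiple of $I_0$. Thus $z\le C\|z\|_{L^2(O)}\le C\sqrt\varepsilon\,t$ on every $B_i$.

By Lemma~\ref{lem:barrier} and induction, $u^*-u_m\ge a\tau(1-C\sqrt\varepsilon)^m$ on all the $B_i$, provided that $C\sqrt\varepsilon<1$. The conclusion follows from $\lambda_m\ge c\|u^*-u_m\|_q^q$.
\end{proof}

\begin{remark}\label{rem:sign}
For $q>2$, Assumption (P) cannot be removed from Theorem~\ref{th:exp}. Let $u^*\in C_c^\infty(\Omega)$ be affine and nonconstant on a core $O$, let $f$ be its load, and take $\phi=1$ on the support of $u^*$. Then $[\phi]=0$. The minimizer $u_0$ of $\cE$ under the constraint $u_0\le u^*-1$ on $O$ is a lower function. Lemma~\ref{lem:slow} applies for every $\varepsilon$, so $\lambda_m^{1/m}\to1$. Lee and Park \cite{LP} noted that such patterns obstruct their Poincar\'e inequality.
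\end{remark}

\subsection{From local subsolutions to a nonnegative load}

Let $q>2$. We shall place infinitely many cores in a single supersolution, each better insulated than the last. A ball $D(y,6r)\subset D$ with $r\le1/(2q)$ determines a \emph{tube}
\[
G=\Phi\big((-4,4)\times D(y,6r)\big)\ \supset\ Z=\Phi\big([-2,2]\times\overline{D(y,4r)}\big).
\]
In each tube we fix a closed ball $S\subset G\setminus P$. From now on, constants may also depend on $\Phi$. Those written $c_Z$ or $C_Z$ may depend on the tube as well, but not on the parameter $L$ below.

\begin{definition}
A tube \emph{carries traps} if it contains a core $O$ such that, for arbitrarily large $L$, there exist:
\begin{enumerate}
\item[(a)] a coefficient $A$ satisfying (E), with $A=I$ outside $Z$;
\item[(b)] a compact set $K$ and an open set $Y$ with $K\subset Y\Subset\operatorname{int}Z$ and $G\setminus K$ connected;
\item[(c)] a Lipschitz subsolution $v\ge0$ near $\overline Y$, with $c_Z\le|\nabla v|\le C_Z$ on $O$;
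\item[(d)] a Lipschitz function $\phi$ supported in $K$, equal to $1$ on $O$, with
$\int|\nabla v|^{q-2}|\nabla\phi|^2\le C_Z/L$.
\end{enumerate}
Let $M$ be the potential of $S$ in $G\setminus K$; it is positive on $\partial Y$. The traps have \emph{degree $\gamma$} if
\begin{equation}\label{degree}
\sup_Yv+\|\nabla v\|_{L^q(Y)}+\|\nabla\phi\|_q+\frac1{\min_{\partial Y}M}\le C_ZL^\gamma .
\end{equation}
\end{definition}

\begin{proposition}\label{prop:glue}
Suppose that every tube carries traps, with a common ellipticity constant $\Lambda$. Then there are $A$ and $f$ satisfying {\rm(E)} and {\rm(P)} such that $\lambda_m^{1/m}\to1$ for every Schwarz sequence starting at zero. If all the traps have $A=I$, so does this problem. If the traps have a common degree, we can also arrange that $\lambda_m\ge m^{-\gamma'}$ for some $\gamma'$ and infinitely many $m$.
\end{proposition}
\begin{proof}
Consider one trap, and put $\kappa=(1+\sup_Yv)/\min_{\partial Y}M$. Then $\kappa M>v$ near $\partial Y$. Define
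\[
\tilde v=\max\{v,\kappa M\}\ \text{ in }Y,\qquad\tilde v=\kappa M\ \text{ elsewhere}.
\]
This is a bounded element of $W_0^{1,q}(G)$. It is a subsolution in $\Omega\setminus S$ and equals $v$ a.e.\ on $K$.

Now take infinitely many disjoint tubes $G_j$, with traps of parameters $L_j$ to be chosen. Let $A$ be the coefficient of the $j$-th trap on $Z_j$, and $I$ elsewhere. Let $a_j$ be the largest number such that
\[
a_j\le\tfrac12,\qquad a_j\sup\tilde v_j\le\tfrac12\min_{S_j}(1-U),\qquad a_j\|\nabla\tilde v_j\|_q\le2^{-j}.
\]
The function $\min\{U,1-a_j\tilde v_j\}$ equals $U$ near $S_j$, and elsewhere it is a minimum of two supersolutions. So it is a supersolution in $\Omega$. The minima of finitely many of these functions converge in $\X$ to
\[
u^*=\min\Big\{U,\ 1-\sum_ja_j\tilde v_j\Big\}.
\]
Hence $f=-\dv\cA(x,\nabla u^*)$ satisfies (P), and $u^*$ is the corresponding minimizer.

On $K_j\subset P$ we have $u^*=1-a_jv_j\ge\frac12$. Apply Lemma~\ref{lem:slow} to the $j$-th trap, with $u_0=0$, $a=a_j$, $\varepsilon=C_{Z_j}/L_j$, and the largest admissible $\tau=\tau_j$. This gives
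\[
\lambda_m\ge c_j(a_j\tau_j)^q\big(1-C_jL_j^{-1/2}\big)_+^{qm},
\]
where $c_j$ and $C_j$ do not depend on any of the $L_i$. Choose $L_j\ge j$ so large that $C_jL_j^{-1/2}\le\frac12L_j^{-1/3}$. Since $j$ is arbitrary and $\lambda_m\le\lambda_0$, we get $\lambda_m^{1/m}\to1$.

Suppose finally that \eqref{degree} holds with a common $\gamma$. The potential of $S$ in $G\setminus Z$ competes with $M$, so $\|\nabla M\|_q\le C_Z$. Therefore $c_j(a_j\tau_j)^q\ge L_j^{-\gamma_1}$ when $L_j$ is large enough, with $\gamma_1$ independent of $j$. At $m=\lfloor L_j^{1/3}\rfloor$ we obtain $\lambda_m\ge2^{-q}L_j^{-\gamma_1}$, which proves the last assertion.
\end{proof}

\subsection{A point sink: the $q$-Laplacian with $2<q\le n$}

\begin{proposition}\label{prop:sink}
If $2<q\le n$, every tube carries traps with $A=I$.
\end{proposition}
\begin{proof}
Put $Z'=\Phi([-\frac74,\frac74]\times\overline{D(y,3r)})$ and $x_0=\Phi(\frac32,y)$. Choose $\varrho$ so that $\overline{B(x_0,\varrho)}\subset\operatorname{int}Z'\cap\Phi(\{x_1>1\})$. For $r'>0$ define
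\[
b(\Phi(x_1,x'))=x_1+\frac32-\frac{|x'-y|^2}{4r'^2},\qquad\Pi=\{b\ge0\}\cap\Phi(\{x_1\le\tfrac32\}).
\]
Take $r'$ so small that the solid paraboloid $\Pi$ lies in $\operatorname{int}Z'$ and its base lies in $B(x_0,\varrho/2)$. On the core $O=\Phi((-1,1)\times D(y,r'))$ we have $b\ge\frac14$.

Write $\Delta_q$ for the $q$-Laplacian. Since $\nabla b$ does not vanish, for large $\mu$ we have, on $\Pi$,
\[
\Delta_q(b^\mu)=\mu^{q-1}b^{(\mu-1)(q-1)-1}\big((\mu-1)(q-1)|\nabla b|^q+b\,\Delta_qb\big)\ge0 .
\]
The flux of $b^\mu$ vanishes where $b=0$, so $b^\mu\mathbf 1_\Pi$ is a subsolution away from the base of $\Pi$. The function
\[
\Gamma_q(x)=\int_{|x-x_0|}^\varrho t^{\frac{1-n}{q-1}}\,dt
\]
is a solution away from $x_0$, and it tends to $+\infty$ at $x_0$ because $q\le n$. Put $v=\max\{b^\mu\mathbf 1_\Pi,\kappa_0\Gamma_q\}$, with $\kappa_0$ so large that the second term dominates on $B(x_0,\varrho/2)$. Then $v$ is a locally Lipschitz subsolution in $\Omega\setminus\{x_0\}$. It is supported in $\operatorname{int}Z'$ and equals $b^\mu$ on $O$.

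Let $\chi(t)=\min\{1,(2-t)_+\}$, and define
\[
\phi=\phi_0\,(1-\phi_1)\,\chi(v/L)
\]
with two smooth cutoffs taking values in $[0,1]$. The cutoff $\phi_0$ is supported in $Z'$ and equals $1$ near the support of $v$. The cutoff $\phi_1$ vanishes on $O$ and equals $1$ on a connected open neighborhood $G'\subset G$ of the arc $\Phi([\frac32,3]\times\{y\})$. As $n\ge3$, this arc has zero Newtonian capacity, so we can make $\|\nabla\phi_1\|_2$ as small as we wish once $L$ is fixed.

For large $L$ we have $\int_{\{L<v<2L\}}|\nabla v|^q=C_ZL$, and $\nabla v$ is bounded on $\{v\le2L\}$. Hence (d) holds for a suitable $\phi_1$. Take $K=Z'\setminus G'$, and let $Y$ be an open neighborhood of $K$ with closure in $\operatorname{int}Z\setminus\{x_0\}$. The set $G\setminus K=(G\setminus Z')\cup G'$ is connected.
\end{proof}

\subsection{Funnels: algebraic lower bounds for $2<q<n$}

The remaining traps are built by prescribing the flux first and recovering the coefficient from it.

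\begin{lemma}\label{lem:coef}
Let $v$ be Lipschitz, and let $\sigma$ be a measurable field with $\sigma\cdot\nabla v\ge C_0^{-1}|\nabla v|^q$ and $|\sigma|\le C_0|\nabla v|^{q-1}$. Then $\sigma=\cA(x,\nabla v)$ for a coefficient satisfying {\rm(E)} with $\Lambda=\Lambda(C_0,q)$.
\end{lemma}
\begin{proof}
Where $\nabla v=0$, take $A=I$. Elsewhere put $\nu=\nabla v/|\nabla v|$, $\sigma_0=\sigma/|\nabla v|^{q-1}$ and $p=(\sigma_0\cdot\nu)^{(2-q)/q}\sigma_0$. The matrix
\[
A=\frac{p\otimes p}{p\cdot\nu}+I-\nu\otimes\nu
\]
is bounded and uniformly positive definite. It satisfies $A\nu=p$ and $A\nu\cdot\nu=(\sigma_0\cdot\nu)^{2/q}$, which gives the claim.
\end{proof}

Fix a tube. A \emph{profile} is an even Lipschitz function $R>0$ on $\RR$, nonincreasing on $[0,\infty)$, with $R=r$ on $[0,1/r]$, $|R'|\le2R$ and $\int_0^\infty R\le\frac32$. For $s\in\RR$ and $w\in\RR^{n-1}$ with $|w|<4$, put
\[
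\Theta_0(s,w)=\Phi\Big(\int_0^sR,\ y+R(s)w\Big).
\]
Then $|D\Theta_0\,\xi|\asymp R(s)|\xi|$ for all $\xi$, uniformly over tubes and profiles. For a large integer $\ell$ set
\begin{equation}\label{KY}
K=\Theta_0(\{|s|\le\ell,\ |w|\le2\}),\qquad Y=\Theta_0(\{|s|<\ell+1,\ |w|<3\}).
\end{equation}
These sets satisfy (b). As core we take $O=\Phi((-1,1)\times D(y,r/2))$.

\begin{lemma}\label{lem:chain}
If $A$ satisfies {\rm(a)}, then $\min_{\partial Y}M\ge c_ZR(\ell+1)^{\gamma_0}$, with $\gamma_0$ depending only on $n,q,\Lambda$ and $\Phi$.
\end{lemma}
\begin{proof}
We work in the coordinates $(x_1,x')$ of $\Phi$. Comparison with the potential of $S$ in $G\setminus Z$ gives $M\ge c_Z$ on $\{|x_1|\le2,\ |x'-y|=5r\}$. From a point of $\partial Y$, move straight away from the axis until this set is reached. As a function of $x_1$, the radius $R$ is $2$-Lipschitz. Hence, after moving a distance $t$, the point is at distance at least $c(t+R(\ell+1))$ from $K$, from $S$ and from $\partial G$. The path is thus covered by a chain of at most $C\log(Cr/R(\ell+1))$ balls on which Harnack's inequality applies.
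\end{proof}

If $\Theta$ is a locally bi-Lipschitz homeomorphism and $\hat\sigma$ is a field in the variables $(s,w)$, we define its \emph{transport} $\sigma$ by $\sigma\circ\Theta=D\Theta\,\hat\sigma/|\det D\Theta|$. For Lipschitz $\varphi$,
\begin{equation}\label{piola}
\big((\sigma\cdot\nabla\varphi)\circ\Theta\big)\,|\det D\Theta|=\hat\sigma\cdot\nabla(\varphi\circ\Theta).
\end{equation}
In particular, transport preserves the sign of the distributional divergence.

\begin{proposition}\label{prop:cone}
If $2<q<n$, all tubes carry traps with a common $\Lambda$ and a common degree.
\end{proposition}
\begin{proof}
Choose $\beta$ with $\frac{n-q}{q-1}<\beta<\frac{n-q}{q-2}$. Put $R(s)=re^{-(|s|-1/r)_+}$ and $J(s)=e^{\beta(q-1)s}R(s)^{n-q}$. The lower bound on $\beta$ gives $J'\asymp J$. Define
\[
v\circ\Theta_0=e^{\beta s}(1-|w|^2)_+,\qquad\hat\sigma=\Big(J,\ -\frac{J'w}{n-1}\Big)\mathbf 1_{\{|w|<1\}},
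\]
and let $\sigma$ be the transport of $\hat\sigma$ by $\Theta_0$. The field $\hat\sigma$ is divergence free in $\{|w|<1\}$ and points inward on $\{|w|=1\}$, so $\dv\sigma\ge0$. Where $|w|<1$, we have
\[
|\nabla v|\asymp\frac{e^{\beta s}}R,\qquad|\sigma|\asymp JR^{1-n}\asymp|\nabla v|^{q-1},\qquad\sigma\cdot\nabla v\asymp e^{\beta s}JR^{-n}\asymp|\nabla v|^q .
\]
Where $|w|>1$, both $v$ and $\sigma$ vanish. Lemma~\ref{lem:coef} provides a coefficient for which $v$ is a subsolution, with $\Lambda$ independent of the tube.

Let $\phi\circ\Theta_0=\chi(|s|-\ell+2)\chi(|w|)$, with $\chi$ as in Proposition~\ref{prop:sink}. Only the region $\ell-1<|s|<\ell$, $|w|<1$ contributes to the integral in (d), so
\[
\int|\nabla v|^{q-2}|\nabla\phi|^2\le C\int_{\ell-1<|s|<\ell}e^{\beta(q-2)s}R^{n-q}\,ds\le C_Ze^{-\vartheta\ell},
\]
where $\vartheta=n-q-\beta(q-2)>0$. Take $L=e^{\vartheta\ell}$. The formulas above and Lemma~\ref{lem:chain} bound every term in \eqref{degree} by $C_Ze^{C\ell}$.
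\end{proof}

\subsection{Snowflake walls: algebraic lower bounds for $q>4$}

For $q>4$ we insulate the funnel by crumpling its wall. Stretching the wall makes the gradient of $v$ small along it. In the plane, this can be done with bounded distortion and any exponent below $\frac12$.

\begin{lemma}\label{lem:snow}
For every $\beta_0\in(0,\frac12)$ there are $\beta>\beta_0$ and $C_1$ with the following property. For each $0<\omega\le1$ there is a bi-Lipschitz homeomorphism $F$ of $\RR^2$ that is the identity for $|x_2|\ge\frac14$, preserves each rectangle $[i,i+1]\times[-\frac14,\frac14]$, $i\in\ZZ$, and satisfies
\[
C_1^{-1}|\xi|\le(\omega+|x_2|)^{\beta}\,|DF(x)\xi|\le C_1|\xi|\qquad(\xi\in\RR^2)
\]
for a.e.\ $x$ with $|x_2|\le3$.
\end{lemma}
\begin{proof}
Let $\Sigma=\{|x_2|\le\frac14\}$, and let $\cR=\{|x_2|\le\frac12\dist(x_1,\ZZ)\}$ be the chain of rhombi inscribed in it. Let $\mu$ be a large multiple of $8$. Consider the simple path in the grid $\mu^{-1}\ZZ^2$ from $(0,0)$ to $(1,0)$ that follows the horizontal axis, except that it runs alternately up and down $\mu/4$ consecutive columns of the box $[\frac38,\frac58]\times[0,\frac18]$. It has $\nu=\mu+\mu^2/32$ edges. Extend it periodically.

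The points within $\ell^\infty$-distance $1/(4\mu)$ of the path form a polygonal strip. Cutting it along the angle bisectors at the vertices gives one trapezoid for each edge. Each trapezoid is the union of four triangles and a rhombus. The rhombus has the edge as a diagonal and is similar to those of $\cR$. Map the $i$-th rectangle $[\frac i\nu,\frac{i+1}\nu]\times[-\frac1{4\nu},\frac1{4\nu}]$ of $\nu^{-1}\Sigma$ onto the $i$-th trapezoid, by an orientation-preserving similarity on the inscribed rhombus and affinely on the four triangles. These maps agree on common sides.

A piecewise affine homeomorphism between the boundaries of two simple polygons extends to one between the polygons; see \cite{Moise}. We apply this above and below the strip, within one period. We obtain a piecewise affine homeomorphism $\cG$ of $\RR^2$ that commutes with the unit horizontal translation, preserves the unit cells of $\Sigma$, and is the identity outside $\Sigma$. Call a point \emph{regular} if $D\cG$ is a similarity of ratio $\nu/\mu$ there. Up to null sets:
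\begin{enumerate}
\item[(i)] the points of $\nu^{-1}\cR$ are regular and are mapped into $\cR$;
\item[(ii)] the points of $\nu^{-1}\Sigma$ that are not regular are mapped into $\cR$.
\end{enumerate}
Indeed, the rhombi of the edges on the axis lie in $\mu^{-1}\cR\subset\cR$. The trapezoids of the other edges, and all trapezoids that are not rectangles, lie within distance $2/\mu$ of the box. The box lies in the interior of $\cR$, so these trapezoids lie in $\cR$ when $\mu$ is large.

Put $\cG_i(x)=\nu^{-i}\cG(\nu^ix)$ and $F=\cG_0\circ\dots\circ\cG_k$, where $\nu^{-k-1}<\omega\le\nu^{-k}$. For $x\in\Sigma$, let $j\le k$ be the largest index with $x\in\nu^{-j}\Sigma$. Then $\nu^{-j}$ is comparable to $\omega+|x_2|$. The maps $\cG_i$ with $i>j$ are the identity near $x$. For $i<j$, the map $\cG_i$ is applied at a point of $\nu^{-i-1}\Sigma$. If its derivative there is not a similarity of ratio $\nu/\mu$, then by (ii) the image lies in $\nu^{-i}\cR$, and by (i) all the later derivatives are such similarities.

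Thus at most two of the $j+1$ remaining factors of $DF(x)$ fail to be similarities of ratio $\nu/\mu$. Hence $|DF(x)\xi|$ is comparable to $(\nu/\mu)^j|\xi|$, with constants depending only on $\cG$. Finally, $\nu/\mu=\nu^\beta$, where $\beta=1-\log\mu/\log\nu\to\frac12$ as $\mu\to\infty$.
\end{proof}

\begin{proposition}\label{prop:snow}
If $q>4$, all tubes carry traps with a common $\Lambda$ and a common degree.
\end{proposition}
\begin{proof}
Since $q>4$, Lemma~\ref{lem:snow} applies with $\beta_0=1/(q-2)$, and then $\beta(q-2)>1$. Put
\[
R(s)=r\big(1+(|s|-1/r)_+\big)^{-\frac q{q-1}},\qquad H(s)=\int_0^sR^{\frac{q-n}{q-1}},\qquad L=\tfrac12H(\ell).
\]
Then $R$ is a profile and $c_Z\ell^\vartheta\le L\le C_Z\ell^\vartheta$, where $\vartheta=1-q(q-n)/(q-1)^2>0$. Define $\omega$ by $\omega^{\beta(q-2)-1}=\ell^{-2-\vartheta}$, and let $F=(F_1,F_2)$ be given by the lemma. We apply $F$ in each meridian half-plane, centered at $|w|=1$:
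\[
\Psi(s,w)=\Big(F_1(s,|w|-1),\ \big(1+F_2(s,|w|-1)\big)\frac w{|w|}\Big),\qquad\Theta=\Theta_0\circ\Psi .
\]
The map $\Psi$ is the identity where $\big||w|-1\big|\ge\frac14$, and it preserves the cylinders in \eqref{KY}. Put $\rho(w)=\big(\omega+\big||w|-1\big|\big)^{-\beta}$. The derivative $D\Psi$ preserves the meridian plane, where it stretches by a factor comparable to $\rho$. It also preserves the orthogonal complement, where the factor is comparable to $1$. Consequently
\begin{equation}\label{theta}
|\partial_s\Theta|\asymp R\rho,\qquad|\det D\Theta|\asymp R^n\rho^2,\qquad|\nabla\varphi|\circ\Theta\asymp\frac{|\nabla(\varphi\circ\Theta)|}{R\rho},
\end{equation}
the last relation holding whenever $\varphi\circ\Theta$ depends only on $s$ and $|w|$. Here we used that $|F_1(s,\cdot)-s|\le1$ and $|R'|\le2R$.

For $|s|<\ell+2$ and $|w|<4$, set $v\circ\Theta=H(s)+H(\ell+2)$. Let $\sigma$ be the transport by $\Theta$ of the divergence-free field $\hat\sigma=(\rho(w)^{2-q},0)$. By \eqref{piola} and \eqref{theta},
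\[
|\nabla v|\asymp\frac{R^{\frac{1-n}{q-1}}}\rho,\qquad|\sigma|\asymp R^{1-n}\rho^{1-q}\asymp|\nabla v|^{q-1},\qquad\sigma\cdot\nabla v\asymp\frac{H'}{R^n\rho^q}\asymp|\nabla v|^q .
\]
By Lemma~\ref{lem:coef}, $v$ is a solution for a coefficient whose ellipticity constant is independent of the tube and of $\ell$. This gives (a) and (c).

Now define
\[
\phi\circ\Theta=\chi\Big(\frac{|H(s)|}L\Big)\,\chi\Big(1+\frac{|w|-1}\omega\Big).
\]
This function is supported in $K$ and equals $1$ on $O$ for large $\ell$. By \eqref{theta},
\begin{align*}
\int|\nabla v|^{q-2}|\nabla\phi|^2\,dx&\asymp\iint\frac{\rho^{2-q}}{H'}\,|\nabla(\phi\circ\Theta)|^2\,ds\,dw\\
&\le\frac C{L^2}\int_{-\ell}^\ell H'\,ds+C\omega^{\beta(q-2)-1}\int_{-\ell}^\ell\frac{ds}{H'}\le\frac{C_Z}L,
\end{align*}
because the last integral is at most $C_Z\ell^2$. This is (d). Finally, these formulas and Lemma~\ref{lem:chain} bound every term in \eqref{degree} by $C_Z\ell^{\,C}$.
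\end{proof}

\subsection{The exact range}

\begin{theorem}\label{th:slow}
Consider the continuous setting with $u_D=0$, and assume that no $\Omega_k$ is dense in $\Omega$.
\begin{enumerate}
\item[(i)] If $1<q<2$ or $2<q\le n$, there is a load satisfying {\rm(P)} such that, for $A=I$, every Schwarz sequence starting at zero has $\lambda_m^{1/m}\to1$.
\item[(ii)] If $1<q<2$, $2<q<n$ or $q>4$, there are $A$ and $f$ satisfying {\rm(E)} for some $\Lambda$ and {\rm(P)}, and $\gamma>0$, such that every Schwarz sequence starting at zero has $\lambda_m\ge m^{-\gamma}$ for infinitely many $m$.
\end{enumerate}
\end{theorem}
\begin{proof}
For $q<2$ both statements follow from Proposition~\ref{prop:small}. For $q>2$, combine Proposition~\ref{prop:glue} with Proposition~\ref{prop:sink} to get (i), and with Propositions~\ref{prop:cone} and \ref{prop:snow} to get (ii).
\end{proof}

\begin{corollary}
In the continuous setting, fix $\Omega\subset\RR^n$, $n\ge2$, and a cover satisfying {\rm(O)} with no dense subdomain. The following are equivalent.
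\begin{enumerate}
\item[(a)] $q=2$ or $n<q\le4$.
\item[(b)] For each $\Lambda$ there is $\alpha<1$ such that $\lambda_{m+1}\le\alpha\lambda_m$ for all $u_D$, all data satisfying {\rm(E)} and {\rm(P)}, and all greedy sequences.
\item[(c)] For $u_D=0$, every $\Lambda$, and all data satisfying {\rm(E)} and {\rm(P)}, some Schwarz sequence starting at zero satisfies $\lambda_m=O(\alpha^m)$ for some $\alpha<1$.
\end{enumerate}
\end{corollary}
\begin{proof}
Theorem~\ref{th:exp} shows that (a) implies (b), and (b) clearly implies (c). If (a) fails, one of the two cases of Theorem~\ref{th:slow} applies, so (c) fails.
\end{proof}

\section{Examples of Dictionaries}

In this section we assume (P) and \eqref{range}.

\subsection{Subdomains with additional directions}

For $N=2$, the cyclic method is the classical Schwarz alternating method, and Theorem~\ref{th:exp} gives the factor $1-c\delta^2/d^2$ per sweep. For any $N$, the greedy bound also holds for every weakly closed balanced cone $\cD'\supset\cD$, since a step over $\cD'$ gains at least as much as a step over $\cD$ from the same point. One may therefore add a coarse space, or any other radial dictionary, without losing the bound.

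\subsection{Nodal dictionaries}

In the discrete setting, color the nodes so that the vertices of each element have different colors. Shape regularity bounds the number of neighbors of a node, so a bounded number $N$ of colors suffices. Let $\theta_k$ be the sum of the hat functions of color $k$, including those of boundary nodes, and let $\Omega_k=\Omega\cap\{\theta_k>0\}$. Then (O) holds with $\delta=c\,h_{\min}$, where $h_{\min}$ is the smallest diameter of an element.

Minimization over $\X_k$ splits into independent scalar problems, one for each interior node of color $k$. A cyclic step is thus one sweep of the nonlinear Gauss--Seidel method, with the nodes ordered by color. By Theorem~\ref{th:exp}, each sweep multiplies the energy error by at most $1-c\,h_{\min}^2/d^2$. On quasi-uniform meshes this is the same order as for the linear Poisson equation, and it holds for every nonnegative load and every starting point.

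\end{document}
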